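# Learning with side information: optimal rates under overlap conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

In PAC learning with side information, each training point $x$ comes with the labels of $s_1(x),\dots,s_k(x)$, where the $s_j$ are known measure preserving maps. We determine how much this helps in the worst case, for any number of maps, when the $p$-fold overlaps of the error sets ($2\le p\le\infty$) are controlled by a parameter $\lambda$.

Let $d$ be the VC dimension, $a=d+\ln(1/\delta)$ and $b=d\ln(1/\varepsilon)+\ln(1/\delta)$. If the distribution is unknown, $\delta\le1/100$, and $\varepsilon\ln(1/\varepsilon)$ is at most a small multiple of $\lambda$, the optimal sample complexity is of order
$$\varepsilon^{-1}\min\{a,\ \lambda a^{1-1/p}b^{1/p}\}.$$
For pairwise overlaps, the second term is $\lambda$ times the geometric mean of the optimal PAC bound and the classical bound for consistent learners. Uniform estimation of probabilities has no such logarithmic loss: if the pairwise condition holds for differences of sets, $O(a(1+\lambda/\varepsilon^2))$ examples suffice. We also characterize countable groups with Kazhdan's property (T) by the value of side information in their ergodic actions.

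*Keywords:* Probably Approximately Correct learning; Side information; Dependent data; Minimax sample complexity; Uniform estimation

## 1. Introduction

Kuusela and Ocone [17] proposed a version of PAC learning in which the teacher labels both a random point $x$ and its image under a known map $s$. Only $x$ has to be classified at test time. For one measure preserving map, they showed that the exponents in the Vapnik–Chervonenkis bounds improve when the error sets $A$ have little overlap with $s^{-1}A$. They left open the case of several maps, and asked how to proceed when the overlap is not known in advance.

With one map their gain is a constant factor. With many maps the gain can be arbitrarily large, and a basic question about dependent data appears. The pairwise overlaps of a fixed set determine the variance of its observed frequency, and hence its effective sample size in the sense of survey sampling [16]. Suppose that one example with its side information is worth $1/\lambda$ independent examples for each single set. Is it worth as much for a whole class?

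For estimating probabilities to accuracy $\varepsilon\le\sqrt\lambda$ the answer is yes, although the averaged empirical measure used in [17] must be replaced. For learning a target concept under an unknown distribution the answer is no. At fixed confidence and small $\varepsilon$, the worst-case worth of an example is of order
$$\max\Big\{1,\ \frac1{\lambda\sqrt{\ln(1/\varepsilon)}}\Big\}.$$
Control of $p$-fold overlaps replaces the square root by a $p$th root. One learner attains all these rates without knowing $\lambda$ or $p$, and no bound depends on the number of maps.

Section 2 defines the model. Section 3 proves the matching learning bounds and shows that the logarithm disappears if the distribution is known, or if the overlap condition holds for all measurable sets. Section 4 treats uniform estimation. Section 5 covers general clustered data and group actions.

Without side information, consistent learners need at most $O(b/\varepsilon)$ examples [7], and the optimal order is $a/\varepsilon$ [12,13]. The closest later work to [17] is that of Altabaa, Montasser and Lafferty [3] on chain-of-thought supervision. Their bounds use the probability that an example exposes a bad hypothesis. In our setting they give $\lambda a/\varepsilon$ up to factors logarithmic in $k$ and $1/\varepsilon$. Montasser [19], Hanneke and Shaeiri [14], and Altabaa, Lafferty and Montasser [2] obtained bounds linear in $d$ for being correct on all the points attached to an example. We use a result of this kind, Lemma 3.4, which we do not claim as new.

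Our lower bound uses the coupon collector obstruction known from proper learning [8]. Here the overlap condition makes it apply to all learners. The estimator of Theorem 4.1 combines robust means with chaining, as do Bartl and Mendelson [5]. They assume access to approximate distances, whereas we obtain suitable nets from the dependent sample.

## 2. Preliminary definitions

Let $(X,P)$ be a probability space and let $s_1,\dots,s_k:X\to X$ preserve $P$. The list may include the identity. A class $\mathscr C$ of measurable sets contains an unknown target $T$. The learner receives independent points $x_1,\dots,x_m$ with law $P$ and all the labels $\mathbf 1_T(s_jx_i)$. It returns a measurable set $H$, not necessarily in $\mathscr C$, whose error is $P(H\Delta T)$. We write $\mathscr C\Delta T=\{C\Delta T:C\in\mathscr C\}$; this class has the same VC dimension as $\mathscr C$.

Define
$$\nu_x(A)=\frac1k\sum_{j=1}^k\mathbf 1_A(s_jx),\qquad \bar\nu(A)=\frac1m\sum_{i=1}^m\nu_{x_i}(A).$$
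The random variable $x\mapsto\nu_x(A)$ is denoted by $\nu(A)$. Its mean is $P(A)$, and for integer $p$ its $p$th moment is the average $p$-fold overlap:
$$\mathbb E\,\nu(A)^p=k^{-p}\sum_{j_1,\dots,j_p}P(s_{j_1}^{-1}A\cap\dots\cap s_{j_p}^{-1}A).$$

**Definition 2.1.** Let $2\le p<\infty$. A family of sets has *$p$-overlap at most $\lambda$* if each member $A$ satisfies
$$\mathbb E\,\nu(A)^p\le P(A)\,(\lambda+P(A))^{p-1}.\tag{2.1}$$
For $p=\infty$ the requirement is $\nu(A)\le\lambda+P(A)$ almost surely.

For $p=2$ this says $\operatorname{Var}\nu(A)\le\lambda P(A)$, which holds with $\lambda=1/k$ when the events $s_j^{-1}A$ are pairwise independent. If these events are disjoint, as in the no-overlap case of [17], the condition holds with $p=\infty$ and $\lambda=1/k$.

Condition (2.1) bounds the $L^{p-1}$ norm of $\nu(A)$ under the density $\nu(A)/P(A)$. It therefore becomes stronger as $p$ grows, and always implies the case $p=2$. Put $\operatorname{hit}(A)=\Pr\{\nu(A)>0\}$. By Cauchy–Schwarz, the case $p=2$ gives
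$$P(A)\le(\lambda+P(A))\operatorname{hit}(A).\tag{2.2}$$

We use Haussler's bound [15] in the following form. For any probability measure $\mu$ and $0<r\le1$, a class of VC dimension at most $d$ contains a net of radius $r$ for the distance $\mu(A\Delta B)$, of size at most
$$(30/r)^d.\tag{2.3}$$

Throughout, $d\ge1$, $0<\varepsilon\le1/e$, $0<\delta<1$, $0<\lambda\le1$, and
$$\ell=\ln(1/\varepsilon),\qquad a=d+\ln(1/\delta),\qquad b=d\ell+\ln(1/\delta).$$
Thus $1\le b/a\le\ell$. The letters $c,c_0,c_1,\dots$ and $K$ denote positive absolute constants, and $c$ may change between occurrences. All concept classes are countable, to avoid questions of measurability.

## 3. Bounds of order $\lambda/\varepsilon$

Let $M=M(d,\lambda,p,\varepsilon,\delta)$ be the least sample size with the following property. For every space, every finite list of maps and every class $\mathscr C$ of VC dimension at most $d$, some learner has error at most $\varepsilon$ with probability at least $1-\delta$, whenever the maps preserve $P$ and $\mathscr C\Delta T$ has $p$-overlap at most $\lambda$. The learner may be randomized and may know everything except $P$ and $T$.

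**Theorem 3.1.** *There are absolute constants $c_0,c_1,c_2$ such that, if $2\le p\le\infty$, $\delta\le1/100$ and $\varepsilon\ln(1/\varepsilon)\le c_0\lambda$, then*
$$c_1\Phi\le M\le c_2\Phi,\qquad\text{where}\quad \Phi=\frac1\varepsilon\min\{a,\ \lambda a^{1-1/p}b^{1/p}\}.$$
*The upper bound is attained by a learner that does not depend on $\lambda,p,\varepsilon$ or $\delta$. The lower bound holds on a finite space, with the powers of one map as side information, even if the overlap condition is imposed on all symmetric differences of concepts.*

Two additional assumptions each remove the logarithm.

**Theorem 3.2.** *Error at most $\varepsilon$ is attainable with probability at least $1-\delta$ from $ca(1+\lambda/\varepsilon)$ examples in either of the following cases:*

1. *the family of all measurable sets has $2$-overlap at most $\lambda$;*
2. *$\mathscr C\Delta T$ has $2$-overlap at most $\lambda$ and the learner knows $P$.*

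We first prove the lemma that makes our bounds independent of $k$. It uses an enlarged ghost sample, a device found in [11] and [9].

**Lemma 3.3.** *Let $\mathscr D$ have VC dimension at most $d$ and $2$-overlap at most $\lambda$. For $m\ge4d$ and $0<\eta\le1$,*
$$\Pr\{\exists D\in\mathscr D:\ P(D)\ge\eta,\ \bar\nu(D)\le\eta/32\}\le(5760/\eta)^d\,(1+\eta/\lambda)^{-m/128}.$$

**Proof.** Discard the sets with $P(D)<\eta$, and put $w=\eta/\lambda$.

*Step 1: One set.* We find $t>0$ such that $\tau=t\eta/4$ satisfies
$$\tau\ge\tfrac1{16}\ln(1+w),\qquad \mathbb E\,e^{-t\nu(D)}\le e^{-\tau}\quad(D\in\mathscr D).\tag{3.1}$$

If $w\le25$, take $t=1/(\lambda+\eta)$. Since $t\ge1/(\lambda+P(D))$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
$$\mathbb E\,e^{-t\nu(D)}\le1-\frac{P(D)}{2(\lambda+P(D))}\le1-\frac{t\eta}2\le e^{-\tau}.$$
In this range $\tau=w/(4+4w)\ge\ln(1+w)/16$.

If $w>25$, take $t=2\ln w/\eta$, so that $\tau=\frac12\ln w$. Chebyshev's inequality gives $\Pr\{\nu(D)<P(D)/2\}\le4/w$. Hence $\mathbb E\,e^{-t\nu(D)}\le5/w\le e^{-\tau}$.

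*Step 2: Symmetrization.* Let $R=\lceil1+e^{\tau/2}\rceil$. Extend the sample to an independent array $x_{ir}$, $i\le m$, $r\le R$, with $x_{i1}=x_i$. Put $\phi_{ir}(D)=\exp(-t\nu_{x_{ir}}(D))$. For $\iota\in\{1,\dots,R\}^m$ define
$$Z_\iota(D)=\prod_{i=1}^m\frac{\phi_{i\iota_i}(D)}{R^{-1}\sum_r\phi_{ir}(D)}.$$
For a fixed array and a fixed $D$, the average of $Z_\iota(D)$ over $\iota$ is $1$.

Let $\mu$ be the average of the $mR$ measures $\nu_{x_{ir}}$. If $\mu(D\Delta D')\le\eta/(64R)$, then
$$\sum_{i,r}|\nu_{x_{ir}}(D)-\nu_{x_{ir}}(D')|\le m\eta/64.$$
Replacing $D$ by $D'$ changes the product of the numerators, and that of the denominators, by a factor of at most $e^{tm\eta/64}$ each. So $Z_\iota(D)\le e^{\tau m/8}Z_\iota(D')$.

Sum over a net given by (2.3) and average over $\iota$. The entries of each row are exchangeable, so
$$\mathbb E\sup_DZ_{(1,\dots,1)}(D)\le(1920R/\eta)^d\,e^{\tau m/8}.\tag{3.2}$$

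*Step 3: Removing the ghost sample.* Independence of the rows, Jensen's inequality and (3.1) give
$$\mathbb E[Z_{(1,\dots,1)}(D)\mid x_1,\dots,x_m]\ge e^{-tm\bar\nu(D)}\Big(\frac R{1+(R-1)e^{-\tau}}\Big)^m\ge e^{-tm\bar\nu(D)+\tau m/2}.$$
The last step uses $R\ge1+e^{\tau/2}$. If $\bar\nu(D)\le\eta/32$, the right side is at least $e^{3\tau m/8}$.

By (3.2) and Markov's inequality, the event in the lemma has probability at most $(1920R/\eta)^de^{-\tau m/4}$. Since $R\le3e^{\tau/2}$ and $m\ge4d$, this is at most $(5760/\eta)^de^{-\tau m/8}$. Now use (3.1). □

We next define the learner. Drop at most three examples so that $4$ divides $m$, and fix an enumeration of $\mathscr C$. For $J\subset\{1,\dots,m\}$, let $h_J$ be the first concept that agrees with all labels attached to the $x_i$, $i\in J$. Let $\omega$ be the law of $J$ obtained by choosing $t$ uniformly from $\{m/4,\dots,m-1\}$ and then a uniform subset of $\{1,\dots,t\}$. The learner returns the majority vote
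$$H=\{x:\ \omega\{J:x\in h_J\}\ge1/2\}.$$

**Lemma 3.4.** *With probability at least $1-\delta/2$, we have $\operatorname{hit}(H\Delta T)\le c_3a/m$. No overlap condition is required.*

This is a form of the results in [2,14,19]. Appendix A proves it for this particular vote.

**Proof of the upper bound in Theorem 3.1.** Write $F=H\Delta T$ and $A_J=h_J\Delta T$. Since $P(F)\le\operatorname{hit}(F)$, Lemma 3.4 shows that $m\ge c_3a/\varepsilon$ suffices.

For the other term, put $\eta=\varepsilon(b/a)^{1-1/p}$. Taking $c_0\le1$, we have $\varepsilon\le\eta\le\lambda$. Suppose that
$$m\ge K\lambda b/\eta=K\lambda a^{1-1/p}b^{1/p}/\varepsilon$$
with $K$ large. In particular $m\ge Kb$.

Call $J$ *good* if $P(A_J)<\eta$. For a fixed $J$ with $|J|\ge m/16$, apply Lemma 3.3 to the subsample $J$ and the class $\mathscr C\Delta T$. The probability that $J$ is not good is at most
$$(5760/\varepsilon)^d\,2^{-Kb/2048}\le\delta/16.$$
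Chebyshev's inequality gives $\omega\{|J|<m/16\}\le1/8$. By Markov's inequality, with probability at least $1-\delta/2$ the good sets have total weight at least $3/4$. Assume this event and the event of Lemma 3.4.

A point of $F$ lies in $A_J$ for a family of sets $J$ of weight at least $1/2$. The good ones among them have weight at least $1/4$. Hence
$$\nu(F)\le4\sum_{J\text{ good}}\omega(J)\,\nu(A_J),\qquad\text{and so}\qquad\|\nu(F)\|_p\le4\eta^{1/p}(2\lambda)^{1-1/p}.$$
By Hölder's inequality and $\lambda/m\le\eta/(Kb)$,
$$P(F)\le\|\nu(F)\|_p\operatorname{hit}(F)^{1-1/p}\le4\eta\Big(\frac{2c_3a}{Kb}\Big)^{1-1/p}=4\varepsilon\Big(\frac{2c_3}K\Big)^{1-1/p}.$$
As $p\ge2$, this is at most $\varepsilon$ when $K\ge32c_3$. □

**Proof of the lower bound in Theorem 3.1.** We use ordinary examples, which have almost no overlap, and rare examples, which have a lot. Concepts that disagree on a rare example also disagree on some ordinary ones, and this keeps the overlap condition true. The learner cannot exploit the ordinary examples, because it cannot tell a letter of probability zero from one that it happened to miss.

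*Step 1: Parameters.* Put
$$\gamma=\min\Big\{\frac1\lambda,\ \max\Big(1,\frac{d\ell}a\Big)^{1/p}\Big\},\qquad k=\lceil4/\lambda\rceil,\qquad u=\lfloor\gamma\lambda k\rfloor,$$
$$\rho=\frac uk,\qquad\pi=\frac{16\varepsilon}\rho,\qquad N=\Big\lfloor\frac{a\gamma}{128\,\varepsilon d\ell}\Big\rfloor.$$
Then $k\le5/\lambda$ and $\gamma\lambda/2\le\rho\le\gamma\lambda\le1$. Since $a\gamma\ge d$, a sufficiently small $c_0$ ensures that
$$\pi\le\tfrac12,\qquad e^{\ell/4}\ge4,\qquad N\ge\max\Big\{k,\ e^{\ell/2},\ \frac{a\gamma}{256\,\varepsilon d\ell}\Big\}.\tag{3.3}$$
Also $a\gamma\lambda/\varepsilon\ge\Phi/2$, because $b/a\le2\max(1,d\ell/a)$. It suffices to show that every learner fails when
$$m\le2^{-16}a\gamma\lambda/\varepsilon.\tag{3.4}$$

*Step 2: The learning problem.* The alphabet $\Sigma$ consists of a blank $\circ$ and $d$ blocks. Block $j$ has a special letter $*_j$ and $2N$ ordinary letters $(j,y,i)$, where $y\in\{0,1\}$ and $1\le i\le N$. Let $X=\Sigma^k$, and let the maps be the $k$ cyclic shifts.

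A concept chooses a pair $(y_j,i_j)$ in each block. It contains the words whose first letter is some $(j,y_j,i_j)$, or some $*_j$ with $y_j=1$. No two letters of one block are shattered, so the VC dimension is at most $d$.

For a target $T$, define $P_T$ as follows. Choose a block $j$ uniformly.

* With probability $1-\pi$, draw an *ordinary word*: a uniform sequence of $k$ distinct ordinary letters of block $j$, excluding the target's letter $(j,y_j,i_j)$.
* With probability $\pi$, draw a *rare word*: a uniform cyclic shift of $u$ copies of $*_j$ followed by $k-u$ blanks.

The shifts preserve $P_T$.

*Step 3: The overlap condition.* Let $A$ be the symmetric difference of any two concepts, and suppose that their choices differ in $r$ blocks. On ordinary words $\nu(A)\le2/k\le\lambda/2$, and on rare words $\nu(A)\le\rho$. If $\gamma=1$, which includes the case $p=\infty$, then $\nu(A)\le\lambda$ almost surely and the condition holds.

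Suppose that $\gamma>1$, so that $\gamma^p\le d\ell/a$. Let $P_o$ be the contribution of ordinary words to $P_T(A)$. In each of the $r$ blocks, at least one of the two chosen letters is not the excluded one. Hence $P_o\ge r/(4dN)$. Moreover,
$$\pi\rho^p\le16\varepsilon(\gamma\lambda)^{p-1}\le\frac{16\,\varepsilon d\ell}{a\gamma}\lambda^{p-1}\le\frac{\lambda^{p-1}}{8N}.\tag{3.5}$$
Therefore
$$\mathbb E\,\nu(A)^p\le(\lambda/2)^{p-1}P_o+\frac rd\,\pi\rho^p\le\lambda^{p-1}P_o\le\lambda^{p-1}P_T(A).$$

*Step 4: Ordinary words hide $y_j$.* Choose the target uniformly at random. All labels attached to ordinary words are $0$. Consider $n\le8m/d$ ordinary words of block $j$, and let $Q_y$ be their joint law given $y_j=y$.

Let $Q$ be their law when no letter is excluded. Under $Q$, a given letter is absent with probability $q=(1-k/(2N))^n$. Two given letters are both absent with probability
$$\Big(1-\frac k{2N}\Big)^n\Big(1-\frac k{2N-1}\Big)^n\le q^2.$$
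The density of $Q_y$ with respect to $Q$ is $(Nq)^{-1}$ times the number of absent letters of the form $(j,y,i)$. Its variance under $Q$ is thus at most $1/(Nq)$. By Cauchy–Schwarz and the triangle inequality, the total variation distance between $Q_0$ and $Q_1$ is at most $(Nq)^{-1/2}$.

By (3.3) and (3.4), $nk/N\le10240\cdot2^{-16}\ell\le\ell/4$. So $q\ge e^{-nk/N}\ge e^{-\ell/4}$ and $Nq\ge4$. The distance is at most $1/2$.

*Step 5: The probability of failure.* Let $G$ be the event that the sample has at most $d/8$ rare words. By (3.4), $\pi m\le2^{-11}a$. If $\ln(1/\delta)\le d$, Markov's inequality gives $\Pr(G)\ge1/2$. Otherwise $\Pr(G)\ge e^{-2\pi m}\ge\sqrt\delta$. In both cases $\Pr(G)\ge\sqrt\delta$.

Condition on the block and the type of every example, with $G$ holding. This information is independent of the target, and under the conditioning different blocks are independent. At least $3d/4$ blocks have no rare word and at most $8m/d$ ordinary words.

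Let $e_j$ be the learner's error rate on words beginning with $*_j$. These words have label $y_j$ and total probability $\pi\rho/d$, and their conditional law does not depend on $T$. By Step 4, $\mathbb Ee_j\ge1/4$ for each of the blocks just described. Hence $f=d^{-1}\sum_je_j$ has mean at least $3/16$, and exceeds $1/16$ with probability at least $1/8$.

The learner's error is at least $\pi\rho f=16\varepsilon f$. Averaged over $T$, it therefore fails with probability at least $\sqrt\delta/8>\delta$. The same is true for some fixed $T$. □

**Remark 3.5.** The construction also works with $p=1$ in the definition of $\gamma$. Step 3 then gives $\operatorname{hit}(A)\ge P_T(A)/\lambda$. This is immediate if $\gamma=1$; otherwise (3.5) gives $P_T(A)\le2P_o\le\lambda\operatorname{hit}(A)$. The other steps give the lower bound $c\min\{a,\lambda b\}/\varepsilon$. Thus, when $\lambda b\le a$, a lower bound on exposure probabilities alone, as used in [3], leaves the full logarithm unavoidable.

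**Proof of Theorem 3.2.** Assume the event of Lemma 3.4. In case 1, apply (2.2) to $H\Delta T$. For $m\ge2c_3a$ it gives $P(H\Delta T)\le2c_3\lambda a/m$.

In case 2, return a concept $h$ with $\operatorname{hit}(h\Delta H)\le c_3a/m$. One exists, since $T$ qualifies. Then $\operatorname{hit}(h\Delta T)\le2c_3a/m$. For $m\ge4c_3a$, (2.2) gives $P(h\Delta T)\le4c_3\lambda a/m$. □

## 4. Bounds of order $\lambda/\varepsilon^2$

We now estimate $P(A)$ for all $A$ in a class $\mathscr A$. The estimators use the data only through the values $\mathbf 1_A(s_jx_i)$. Taking $\mathscr A=\mathscr C\Delta T$, the results therefore also give agnostic learning bounds for targets outside $\mathscr C$.

**Theorem 4.1.** *Let $\mathscr A$ have VC dimension at most $d$, and suppose that*
$$\mathscr D=\{A\setminus B:\ A,B\in\mathscr A\cup\{\emptyset\}\}$$
*has $2$-overlap at most $\lambda$. There is an estimator $\hat P$, not depending on $P$ or $\lambda$, such that for $m\ge ca(1+\lambda/\varepsilon^2)$,*
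$$\Pr\Big\{\sup_{A\in\mathscr A}|\hat P(A)-P(A)|>\varepsilon\Big\}\le\delta.$$

This order is optimal for $\varepsilon^2\le\lambda$ and small $\varepsilon,\delta$. Take $X=Y^k$ with $k=\lceil1/\lambda\rceil$, an i.i.d. product measure, the cyclic shifts, and sets depending on the first coordinate. The data are $mk$ independent points of $Y$, and the classical lower bound of order $a/\varepsilon^2$ applies [4, Chapter 5].

The average $\bar\nu$ does not attain this order. Let $q$ be prime and let $P$ be uniform on pairs $(v,w)\in\mathbb F_q^2\times\mathbb F_q^2$. Use the $q$ powers of $s(v,w)=(v+w,w)$ and the sets $\{v\in L\}$, where $L$ is a line. Here $d=2$, and $\lambda=1/q$ by pairwise independence. A line containing the side points of the first example has $\bar\nu\ge1/m$ but probability $1/q$. For $\varepsilon=q^{-1/2}$, the average needs $m\ge1/(2\varepsilon)$, while Theorem 4.1 needs only $O(1+\ln(1/\delta))$ examples.

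At the price of a logarithm, the overlap assumption can be dropped, and each set is estimated according to its own variance.

**Theorem 4.2.** *Let $\mathscr A$ have VC dimension at most $d$, and let $m\ge cb$. There is an estimator $\tilde P$, not depending on $P$, such that with probability at least $1-\delta$,*
$$|\tilde P(A)-P(A)|\le\varepsilon+c\sqrt{\frac{b\operatorname{Var}\nu(A)}m}\qquad\text{for all }A\in\mathscr A.$$

When the events $s_j^{-1}A$ are disjoint, the variance is at most $1/(4k^2)$. This gives a factor $k^2$ for $k$ maps, corresponding to the factor $4$ found in [17] for $k=2$.

We need the median-of-means bound in a form that remains valid at very high confidence.

**Lemma 4.3.** *Given $n$ i.i.d. variables with variance at most $\sigma^2$ and a number $t\ge1$, their mean can be estimated, without knowing $\sigma$, to within $11\sigma\sqrt{t/n}\,e^{t/n}$ with probability at least $1-e^{-t}$.*

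**Proof.** Form $r=\min(n,\lceil t\rceil)$ groups of size $\lfloor n/r\rfloor$ and take a median of the group means. Put $\theta=2e^{t/r}$. A group mean deviates by more than $\theta\sigma\sqrt{2r/n}$ with probability at most $\theta^{-2}$. At least half of them do so with probability at most $2^r\theta^{-r}=e^{-t}$. Finally, $r\le2t$ and $t/r\le1+t/n$. □

**Proof of Theorem 4.1.** Split the sample into two halves of size $n\ge Ka(1+\lambda/\varepsilon^2)$, and compute $\bar\nu$ from the first. The class $\mathscr D$ has VC dimension at most $cd$. Put $\eta_j=4^{-j}$, and let $j^*$ be the least index with $\eta_{j^*}\le\varepsilon/4$. Then $\eta_{j^*}>\varepsilon/16$.

*Step 1: Comparing distances.* For $\varepsilon/16\le\eta\le1$ we have
$$(1+\lambda/\varepsilon^2)\ln(1+\eta/\lambda)\ge\tfrac1{256}\ln(1/\eta).$$
This is clear if $\lambda\le\eta^2$. Otherwise, $\lambda\ln(1+\eta/\lambda)$ is increasing in $\lambda$, and so is at least $\eta^2\ln(1/\eta)$.

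By Lemma 3.3, the implication
$$\bar\nu(D)\le\eta_j/32\ \Longrightarrow\ P(D)<\eta_j\qquad(D\in\mathscr D,\ 1\le j\le j^*)\tag{4.1}$$
fails with probability at most $\sum_{j\ge1}(5760\cdot4^j)^{cd}\,4^{-jKa/2^{15}}$. For large $K$ this is at most $\delta/2$. Condition on a first half satisfying (4.1).

*Step 2: Chaining.* For $1\le j\le j^*$, choose a net $\mathscr N_j\subset\mathscr A$ of radius $\eta_j/32$ for $\bar\nu$, with $|\mathscr N_j|\le(960\cdot4^j)^d$. Put $\mathscr N_0=\{\emptyset\}$. Give each $B\in\mathscr N_j$ a nearest parent $B'\in\mathscr N_{j-1}$.

Both $B\setminus B'$ and $B'\setminus B$ have probability at most $\eta_{j-1}$. This follows from (4.1) for $j\ge2$ and is trivial for $j=1$. The variable
$$\nu(B)-\nu(B')=\nu(B\setminus B')-\nu(B'\setminus B)$$
therefore has standard deviation at most $4\cdot2^{-j}\sqrt\lambda$.

*Step 3: Estimating the increments.* Estimate each $P(B)-P(B')$ from the second half, using Lemma 4.3 with $t_j=c_4aj$. Choose $c_4$ so that $\sum_j|\mathscr N_j|e^{-t_j}\le\delta/2$.

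Given $A$, take a nearest member of $\mathscr N_{j^*}$, follow parents to $\emptyset$, and let $\hat P(A)$ be the sum of the estimated increments. By (4.1), the initial approximation costs at most $\varepsilon/4$. If $K\ge4c_4$, then $t_j/n\le j/4$. So with conditional probability at least $1-\delta/2$, for all $A$,
$$|\hat P(A)-P(A)|\le\frac\varepsilon4+44\sqrt{\frac{c_4\lambda a}n}\sum_{j\ge1}\sqrt j\,\Big(\frac{e^{1/4}}2\Big)^j.$$
The series converges, so the right side is at most $\varepsilon$ for large $K$. □

**Proof of Theorem 4.2.** We follow the uniform median-of-means argument (see [18]), bounding its complexity term by (2.3).

Form $r=\lceil Kb\rceil$ groups of size $\lfloor m/r\rfloor$, with averaged measures $\bar\nu_1,\dots,\bar\nu_r$. Let $\tilde P(A)$ be a median of the $\bar\nu_i(A)$. Put
$$w(A)=\min\Big\{1,\ 4\sqrt{2r\operatorname{Var}\nu(A)/m}\Big\},\qquad f_i(A)=\psi\Big(\frac{|\bar\nu_i(A)-P(A)|-w(A)}\varepsilon\Big),$$
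where $\psi$ truncates to $[0,1]$. Chebyshev's inequality gives $\mathbb Ef_i(A)\le1/16$.

Given the sample, replace $A$ by a member of a net of radius $\varepsilon/48$ for $r^{-1}\sum_i\bar\nu_i$. Replace the numbers $P(A)$ and $w(A)$ by points of a grid of mesh $\varepsilon/48$. This approximates every vector $(f_i(A))_{i\le r}$, to within $1/16$ in mean absolute difference, by one of at most $(1440/\varepsilon)^{d+2}$ vectors.

Symmetrization, the maximal inequality for finitely many Rademacher sums, and the bounded differences inequality now give, with probability at least $1-\delta$,
$$\sup_A\frac1r\sum_if_i(A)\le\frac3{16}+2\sqrt{\frac{2(d+2)\ln(1440/\varepsilon)}r}+\sqrt{\frac{\ln(1/\delta)}{2r}}.$$
For large $K$ this is less than $1/2$. Then, for every $A$, more than half of the groups are within $w(A)+\varepsilon$ of $P(A)$, and so is their median. □

## 5. Clustered data and group actions

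The upper bounds used measure preservation only through the identity $\mathbb E\,\nu(A)=P(A)$. They therefore hold for i.i.d. clusters of $k$ labelled points with arbitrary dependence inside a cluster. In that setting $\nu$ is the empirical measure of a cluster and $P$ is its mean. In case 2 of Theorem 3.2, the learner must know the law of a cluster.

For side information generated by a group, we obtain a dichotomy.

**Theorem 5.1.** *Let $\Gamma$ be a countable group.*

1. *Suppose that $\Gamma$ has property (T). For every $\varepsilon$ there is a finite list of elements of $\Gamma$ with the following property. In every ergodic probability preserving action, with this list as side information, $c(d+\ln(1/\delta))$ examples suffice both to learn and to estimate uniformly any class of VC dimension at most $d$, to accuracy $\varepsilon$ and with confidence $1-\delta$.*
2. *Otherwise, $\Gamma$ has an ergodic action in which, for every finite list, every $d$ and all $\varepsilon,\delta\le1/8$, learning some class of VC dimension $d$ requires more than $d/(16\varepsilon)$ examples.*

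**Proof.** Write $U_gf=f\circ g$. Property (T) provides a finite set $S$ and $\kappa>0$ such that, in every ergodic action,
$$\max_{g\in S}\|U_gf-f\|_2\ge\kappa\|f\|_2$$
for all $f$ of mean zero [6]. By the parallelogram law, the operator $W=(2|S|)^{-1}\sum_{g\in S}(I+U_g)$ has norm at most some $\theta<1$ on such functions, where $\theta$ depends only on $S$ and $\kappa$.

The power $W^r$ is the average of $U_g$ over a finite list. For this list, $\operatorname{Var}\nu(A)\le\theta^{2r}P(A)$ for every measurable $A$. Choose $r$ with $\theta^{2r}\le\varepsilon^2$, and apply Theorems 3.2 and 4.1.

If $\Gamma$ lacks property (T), the Gaussian construction of Connes and Weiss [10] (see also [6, Section 6.3]) gives an ergodic action and standard normal variables $\xi_n$ with $\|U_g\xi_n-\xi_n\|_2\to0$ for every $g$. Take $d$ disjoint intervals, each of normal probability $8\varepsilon/d$, and call their preimages under $\xi_n$ cells. The unions of cells form a class of VC dimension $d$. Choose the target uniformly from it.

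Fix the list and $m\le d/(16\varepsilon)$. As $n\to\infty$, with probability tending to one, every side point lies in a given cell exactly when its example does. The expected number of cells containing a labelled point is thus at most $d/2+o(1)$. The labels of the other cells remain fair coins.

The error within the cells is at most $8\varepsilon$ and has mean at least $2\varepsilon-o(1)$. It exceeds $\varepsilon$ with probability at least $1/7-o(1)$, which is greater than $\delta$ for large $n$. □

## 6. Open problems and conclusions

Overlap controls the worst-case value of side information for any number of maps. For uniform estimation, pairwise overlaps give the full gain suggested by the variance. For learning under an unknown distribution, the optimal rate interpolates between the two classical PAC bounds, with an exponent fixed by the order of the overlaps.

Three questions remain. First, Theorem 3.1 does not cover $\varepsilon\ln(1/\varepsilon)>c_0\lambda$. There Lemma 3.3 shows that $O(d+b/\ln(1+\varepsilon/\lambda))$ examples suffice for every consistent learner, but we have no matching lower bound. Second, our lower bounds are worst-case statements, and it would be useful to know which classes suffer the logarithmic loss. Third, our procedures are not designed to be computationally efficient. In particular, we do not know whether the rate of Theorem 4.1 can be reached without constructing nets.

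## Appendix A. Proof of Lemma 3.4

We use the main theorem of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1]. Suppose that a predictor is symmetric in its training sample, the loss lies in $[0,1]$, and the total leave-one-out loss is at most $B$ on every realizable sample. Then, with probability at least $1-\delta$, its average risk when trained on the first $t$ examples, $m/4\le t<m$, is at most $c(B+\ln(2/\delta))/m$.

For a sample $S$, let $v_S(z)$ be the fraction of subsamples $J\subset S$ for which $h_J$ errs at $z$. Given $x$, predict at each $s_jx$ the label chosen by more than three quarters of the $h_J$, and abstain if there is none. Charge loss $1$ unless all $k$ predictions are correct, and loss $0$ otherwise. The loss is $1$ exactly when $v_S(s_jx)\ge1/4$ for some $j$. This predictor is symmetric.

Let $I$ index the examples of $S$ with leave-one-out loss $1$. For each $i\in I$, fix a side point $z_i$ of $x_i$ with $v_{S\setminus\{i\}}(z_i)\ge1/4$. Choose $J\subset S$ uniformly, and put $\zeta_i=-1$ if $i\in J$ and $\zeta_i=1$ otherwise. The concept $h_J$ is correct at $z_i$ whenever $i\in J$, so
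$$\frac{|I|}8\le\mathbb E\sum_{i\in I}\zeta_i\mathbf 1_{h_J\Delta T}(z_i)\le\mathbb E\max_{A\in\mathscr C\Delta T}\sum_{i\in I}\zeta_i\mathbf 1_A(z_i).$$
If $|I|\ge d$, Sauer's lemma and the maximal inequality for Rademacher sums bound the right side by $\sqrt{2|I|d\ln(e|I|/d)}$. Hence $|I|\le cd$.

Apply the quoted theorem with $B=cd$ and confidence parameter $\delta/2$. The average risk over the prefixes is at most $ca/m$.

If $z\in H\Delta T$, the average of $v_S(z)$ over these prefixes is at least $1/2$. So $v_S(z)\ge1/4$ for at least a third of them. Consequently $\operatorname{hit}(H\Delta T)$ is at most three times the average risk. □
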